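# Understanding Feature Learning in Overparameterized Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for overparameterized Generative Adversarial Networks (GANs) largely rests on *lazy training*, in which the discriminator compares a fixed list of statistics. We prove global convergence in a regime where both networks have to discover their features. The data have an unknown nonparametric law on an unknown $k$-dimensional subspace of $\mathbb R^d$ and are Gaussian in the other directions. The model is a Wasserstein GAN with a transport cost and a derivative penalty, so the game is nonconvex-nonconcave. We show that simultaneous projected Gradient Descent/Ascent (GDA), started at random, reaches an $\varepsilon$-approximate global saddle point, recovers the subspace, and learns the whole distribution to Wasserstein-2 error $\varepsilon$. For fixed $k$ and fixed moment parameters, the width, sample size and number of iterations are polynomial in $d$ and $1/\varepsilon$. The guarantee persists at every larger width and every later iteration without more data, and it tolerates inverse-polynomial errors in the gradients. In contrast, every lazy discriminator, of any width or depth, needs gradients accurate to $\exp(-\Omega(1/\varepsilon^2))$ on the same class. At $\varepsilon\asymp d^{-1/2}$ this is exponentially small in the dimension.

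## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a sampler to data by playing it against a discriminator, and updates both players by GDA. It differs from classical moment matching because the discriminator *learns* which statistics to compare. A theory of GAN training should explain why this search converges and why the resulting generator has the right distribution.

Balaji et al. (2021) approached these questions through overparameterization. They proved global convergence of simultaneous GDA for a wide one-hidden-layer generator and a linear discriminator, a model that matches the mean of the data. Their proof shows that training is lazy (Chizat et al., 2019). They asked whether laziness could support a general theory, and left the dynamics of general GANs open.

Other work has followed two main routes. The first keeps the features essentially fixed. It includes kernel discriminators and their gradient flows (Franceschi et al., 2022; Becker et al., 2022; Chizat et al., 2026), and wide networks in hidden convex-concave games (Patel & Vlatakis-Gkaragkounis, 2025). The second restricts the data to a parametric family. Examples are linear spiked models (Wang et al., 2019; Bond & Dogan, 2024), one-layer generators (Lei et al., 2020; Kontonis et al., 2020), generators identified by low-degree moments (Li & Dou, 2020), and hierarchical sparse-coding models with a warm start (Allen-Zhu & Li, 2021). Chen et al. (2022) showed that, under cryptographic assumptions, min-max optimality alone does not imply distribution learning. They asked whether the training dynamics might still learn distributions in polynomial time.

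We study a class that is both high-dimensional and nonparametric: the model of non-Gaussian component analysis (Blanchard et al., 2006), also known as the Gaussian case of the spiked transport model (Niles-Weed & Rigollet, 2022). It is the unsupervised counterpart of the multi-index models used to study feature learning in regression. Dedicated algorithms can find its hidden subspace (Vempala & Xiao, 2011; Goyal & Shetty, 2019), and Wasserstein projection pursuit has statistical guarantees for it (Mukherjee et al., 2023). Our question is whether adversarial training learns it.

The closest proof ideas are those of Goyal & Shetty (2019), who differentiate entropy along the Ornstein–Uhlenbeck semigroup, and Bietti et al. (2023), who combine that semigroup with a separation of time scales in multi-index regression. Both concern a single objective. We have two opposing players, and each must move its own subspace. We use the fact that the function classes of both players are closed under Gaussian averaging. Comparing each player with its own average shows that the discriminator turns toward the data and the generator turns toward the discriminator.

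Our contributions are as follows.

- We prove that GDA learns this class in polynomial time and reaches an approximate global saddle point (Theorem 2.1). To our knowledge, this is the first such guarantee for a nonparametric high-dimensional class in which both networks learn features.
- We prove an exponential lower bound for all lazy discriminators on the same class (Theorem 2.2). The positive result holds in the same model of gradient access (Theorem 2.3), so a lazy theory cannot account for it.
- Our sample size and training time do not grow with the width. This gives a rigorous instance of the observation of Balaji et al. (2021) that overparameterization need not harm generalization.

## 2 Theoretical results

### 2.1 Problem formulation

Write $\gamma_d=\mathcal N(0,I_d)$, $\mathrm{St}=\{B\in\mathbb R^{d\times k}:B^TB=I\}$ and $P_B=BB^T$. Euclidean and Frobenius norms are denoted by $|\cdot|$.

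**Data.** The data distribution $p$ is the law of
$$x=Us+(I-P_U)z,\qquad s\sim\nu,\quad z\sim\gamma_d\ \text{ independent},\tag{1}$$
where $U\in\mathrm{St}$ and the law $\nu$ on $\mathbb R^k$ are unknown. After centering and whitening, any $k$-dimensional signal plus independent nondegenerate Gaussian noise has this form.

Let $H_j$ be the mean of the $j$-th Hermite tensor of $s$. Equivalently, the degree-$j$ Taylor term of
$$\chi(\xi)=e^{|\xi|^2/2}\,\mathbb E e^{i\langle\xi,s\rangle}$$
is $i^j\langle H_j,\xi^{\otimes j}\rangle/j!$. Let $H_j[v]$ be the contraction of $H_j$ with $v$ in one index.

**Assumption 1** (with parameters $\ell\ge2$ and $\Gamma\ge1$). We have $\mathbb Es=0$, $\mathbb E|s|^{\ell+2}\le\Gamma$, and $\sum_{j=2}^{\ell}|H_j[v]|\ge1/\Gamma$ for every unit $v\in\mathbb R^k$.

The last condition quantifies the requirement that $k$ be minimal. To see this, suppose that $\nu$ is centered with exponential tails, so that $\chi$ is analytic. The subspaces $\{v:H_j[v]=0\text{ for all }j\le\ell\}$ decrease with $\ell$. A unit vector in all of them satisfies $\partial_v\chi\equiv0$. It is then an independent standard Gaussian direction and can be removed from $U$. Hence every such $\nu$ with minimal $k$ satisfies Assumption 1 for some $\ell$ and $\Gamma$. No density or smoothness is required: $\nu$ may be discrete, multimodal or supported on a curved manifold.

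**Networks.** Each network has a trained linear layer, a wide fixed sinusoidal layer, and a trained output layer. The generator also has a skip connection:
$$G(z)=z+V\phi(A^Tz),\qquad D(x)=f_a(B^Tx),\qquad f_a=\langle a,\phi\rangle .$$
Here $A,B\in\mathrm{St}$, $V\in\mathbb R^{d\times N}$ and $a\in\mathbb R^N$. For a scale $R\ge1$, the hidden layer of width $N=2(2J+1)^k$ is
$$\phi(y)=\Big((1+|j|)^{-k-3}\big(\cos\tfrac{\pi\langle j,y\rangle}{R},\ \sin\tfrac{\pi\langle j,y\rangle}{R}\big)\Big)_{j\in\mathbb Z^k,\ |j|_\infty\le J}.$$

**Objective.** We add a quadratic transport cost to the Wasserstein GAN loss (Arjovsky et al., 2017):
$$\mathcal L(G,D)=\mathbb E D(x)-\mathbb E D(G(z))+\tfrac12\mathbb E|G(z)-z|^2 .$$
This is the objective of Wasserstein-2 GANs and neural optimal transport (Makkuva et al., 2020; Rout et al., 2022). We use weight decay and a one-sided penalty in the style of Gulrajani et al. (2017), applied to two derivatives. For $K\ge2$ let
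$$\mathcal C=\{(b,H):|b|\le K,\ -KI\preceq H\preceq(1-1/K)I\},$$
$$\mathcal R(a)=\mathbb E_{y\sim\mathrm{Unif}[-R,R]^k}\ \mathrm{dist}^2\big((\nabla f_a(y),\nabla^2f_a(y)),\mathcal C\big).$$
The population game, over $A,B\in\mathrm{St}$ and $|V|,|a|\le\rho$, is
$$\min_{A,V}\max_{B,a}\ L(A,V;B,a):=\mathcal L(G,D)+\tfrac\lambda2\big(|V|^2-|a|^2\big)-\Lambda\mathcal R(a).\tag{2}$$

**Algorithm.** Draw $n$ independent samples of each of $x$, $z$ and $y$ once, and let $\widehat L$ be the empirical version of $L$. Start from $V_0=0$, $a_0=0$, and $A_0=B_0$ uniformly distributed on $\mathrm{St}$. Then run simultaneous GDA:
$$\begin{aligned}V_{t+1}&=\Pi(V_t-\eta\nabla_V\widehat L),&\qquad a_{t+1}&=\Pi(a_t+\eta\nabla_a\widehat L),\\ A_{t+1}&=\Pi(A_t-\eta_A\nabla_A\widehat L),&B_{t+1}&=\Pi(B_t+\eta_B\nabla_B\widehat L).\end{aligned}\tag{3}$$
All gradients are evaluated at iterate $t$, and $\Pi$ is the Euclidean projection onto the relevant constraint set. On $\mathrm{St}$ it is $X\mapsto X(X^TX)^{-1/2}$. The step sizes are constant, and there is no warm start or stagewise training.

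### 2.2 Overparameterization and lazy discriminators

We call the model *overparameterized* when $N$ exceeds a threshold that is polynomial in $d$ and $1/\varepsilon$. There is no upper limit on $N$, which may be far larger than $n$.

We call a discriminator *lazy* if it has the form $D_a=D_0+\langle a,\Phi\rangle$, where the feature map $\Phi$ takes values in a separable Hilbert space and is chosen independently of the data. This covers linear discriminators, random features, kernels, and the linearization of any network at initialization. In a Wasserstein GAN with such a discriminator and data-independent regularizers, the data enter the gradients only through the vector $\mathbb E_p\Phi$.

### 2.3 Results for feature-learning and lazy discriminators

Let $G^\star$ be the Brenier map, that is, the optimal transport map for the quadratic cost, from $\gamma_d$ to $p$.

**Theorem 2.1.** *For all $k,\ell,\Gamma$ there is a constant $C$ with the following property. Given $d\ge k$ and $\varepsilon\in(0,\frac12)$, there are hyperparameters $K,R,\rho,\lambda,\Lambda,\eta,\eta_A,\eta_B$ in $[(d/\varepsilon)^{-C},(d/\varepsilon)^C]$, depending only on $k,\ell,\Gamma,d,\varepsilon$, for which the following holds. Let $p$ satisfy (1) and Assumption 1, and let $N,n\ge(d/\varepsilon)^C$. With probability at least $1-\varepsilon$, every iterate of (3) with $t\ge(d/\varepsilon)^C$ satisfies:*

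1. *(Distribution learning.)* $\ W_2(\mathrm{Law}(G_t(z)),p)\le\|G_t-G^\star\|_{L^2(\gamma_d)}\le\varepsilon$.
2. *(Global saddle point.)* $\ \max_{B,a}L(A_t,V_t;B,a)-\min_{A,V}L(A,V;B_t,a_t)\le\varepsilon$.
3. *(Feature learning.)* $\ |P_{A_t}-P_U|\le\varepsilon$ *and* $|P_{B_t}-P_U|\le\varepsilon$.

Training reuses one finite sample, but the conclusions concern fresh latent vectors and the population distribution. In the second conclusion each player may deviate to any feasible parameters, including its first layer. The third shows that training is not lazy, since for $d\gg k$ both first layers start almost orthogonal to $U$.

The next result shows that the discriminator has to learn features, already for the smallest values of $k$ and $\ell$.

**Theorem 2.2.** *Let $1/(22\sqrt d)\le\varepsilon\le1/22$. There are two laws $\nu_\pm$ satisfying Assumption 1 with $k=1$, $\ell=2$, $\Gamma=17$, whose models $p_{\pm,U}$ obey $W_2(p_{+,U},p_{-,U})>2\varepsilon$ for every unit vector $U$. For every feature map $\Phi$ that is integrable under these models and normalized by $\mathbb E_{\gamma_d}\|\Phi\|^2\le1$, at least 99% of the directions $U$ satisfy*
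$$\big\|\mathbb E_{p_{+,U}}\Phi-\mathbb E_{p_{-,U}}\Phi\big\|\le5\exp\Big(-\frac1{2000\,\varepsilon^2}\Big).\tag{4}$$
*For these directions, gradient errors of size (4) can make a Wasserstein GAN with this lazy discriminator and data-independent regularizers follow the same trajectory under both models. Whatever its generator, step sizes and running time, it then has error greater than $\varepsilon$ on at least one of them.*

This is a bound of statistical-query type: it concerns the accuracy of the gradients. Its proof uses the near-orthogonality argument of Diakonikolas et al. (2017) and Yehudai & Shamir (2019).

### 2.4 How far does the analysis extend?

Theorem 2.1 follows from a more general statement that allows adversarial errors.

**Theorem 2.3.** *In the setting of Theorem 2.1 there is $\tau\ge(d/\varepsilon)^{-C}$ such that the following holds with probability at least $1-\varepsilon/2$ over $B_0$. If at each step of (3) the vector $\nabla\widehat L$ is replaced by any vector within distance $\tau$ of $\nabla L$, then all three conclusions hold for every $t\ge(d/\varepsilon)^C$.*

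Theorems 2.2 and 2.3 use the same model of gradient access. At $\varepsilon=1/(22\sqrt d)$, the GAN (2) needs gradient accuracy $d^{-O(1)}$, while every lazy discriminator needs $e^{-\Omega(d)}$.

The analysis has limits. It uses the Gaussian complement in (1), knowledge of $k$, the shared initialization $A_0=B_0$, the regularizers in (2), and step sizes $\eta\gg\eta_A\gg\eta_B$. The exponent $C$ is large, and we have not optimized it. We make no claim about unregularized GANs.

## 3 Conclusion

We have shown that simultaneous GDA can solve a nonconvex-nonconcave GAN problem globally and learn a nonparametric high-dimensional distribution in polynomial time. Width lets each output layer respond almost optimally to the current features. That near-optimality drives the first layers toward the hidden structure, and no fixed set of features can replace this movement. Non-Gaussian backgrounds and nonlinear learned features remain open.

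# Appendix

## A Proofs

Section A.3 studies the game over functions, and Section A.4 transfers the results to finite networks. The theorems are proved in Sections A.5 and A.6. Four auxiliary lemmas are proved in Appendix B.

### A.1 Notation

Constants $C,c>0$ depend only on $k,\ell,\Gamma$ and may change between occurrences. We fix
$$\sigma=\big(\varepsilon/(C_1d)\big)^{k+1},\qquad K=C_2\,\sigma^{-16\ell},\qquad\delta=K^{-80},$$
where first $C_1$ and then $C_2$ are sufficiently large. Constants multiplying powers of $K$ do not depend on $C_2$, so $K$ exceeds all of them.

We write $\zeta\sim\gamma_k$, use $\|\cdot\|_r$ for Gaussian $L^r$ norms, and put $\|\cdot\|=\|\cdot\|_2$. The law of $B^Tx$ is $\mu_B$. It is centered with fourth moment at most $C$, and $\mu_U=\nu$.

**Gaussian averaging.** For a unit $v\in\mathbb R^k$, let $\mathbb E_vg$ be the Gaussian average of $g$ over its $v$-coordinate, and let $\mathrm{Var}_v(g)=\|g-\mathbb E_vg\|^2$. For $\kappa\in(0,1)$ put $\Sigma=I-(1-\kappa)vv^T$ and
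$$Q_{v,\kappa}g(y)=\mathbb E_{\xi\sim\gamma_1}\,g\big(\Sigma y+\sqrt{1-\kappa^2}\,\xi v\big).$$
This operator preserves Gaussian means. It multiplies Hermite polynomials of degree $j$ in the $v$-coordinate by $\kappa^j$, so
$$\|g\|^2-\|Q_{v,\kappa}g\|^2\ge(1-\kappa^2)\mathrm{Var}_v(g).\tag{5}$$
We will take $\kappa=\cos(\theta+r)/\cos\theta$ with $0\le\theta<\theta+r<\pi/2$. Since the cosine is concave and 1-Lipschitz there,
$$r\sin\theta\le1-\kappa^2\le2r/\cos\theta.\tag{6}$$

**Principal angles.** For $X,Y\in\mathrm{St}$, the singular value decomposition of $Y^TX$ gives
$$Xv_i=\cos\theta_i\,y_i+\sin\theta_i\,n_i,\qquad e_i:=\sin\theta_i\,y_i-\cos\theta_i\,n_i.\tag{7}$$
Here $\theta_i\in[0,\pi/2]$, the $v_i$ are an orthonormal basis of $\mathbb R^k$, the $y_i$ are an orthonormal basis of the range of $Y$, and the $n_i$ are orthonormal and orthogonal to that range. Statements about $n_i$ and $e_i$ concern only indices with $\theta_i>0$.

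The vector $e_i$ is orthogonal to the range of $X$ and turns $Xv_i$ toward $Y$. For fixed $i$, let $X(\theta)$ be $X$ with $\theta_i$ replaced by $\theta$. Then $X'(\theta_i)=-e_iv_i^T$. Define
$$m(X,Y)=\sum_i\sin^2\theta_i=k-\mathrm{tr}(P_XP_Y),\qquad q(X,Y)=\prod_i\cos^2\theta_i=\det(Y^TP_XY).$$
We have $1-q\le m\le k(1-q)$ and $|P_X-P_Y|^2=2m$. The orthogonal matrix $O$ defined by $Ov_i=Y^Ty_i$ satisfies $|XO^T-Y|^2\le2m$.

For $|E|\le\frac12$ and $X^+=\Pi(X+E)$,
$$P_{X^+}=P_X+(I-P_X)EX^T+XE^T(I-P_X)+O(|E|^2).$$
Both $m$ and $q$ are polynomials in $Y^TP_XY$, and $(I-P_X)y_i=\sin\theta_i\,e_i$. Hence, when $q>0$,
$$\begin{aligned}m(X^+,Y)&=m-2\sum_i\sin\theta_i\cos\theta_i\,\langle e_i,Ev_i\rangle+O(|E|^2),\\ q(X^+,Y)&=q+2q\sum_i\tan\theta_i\,\langle e_i,Ev_i\rangle+O(|E|^2).\end{aligned}\tag{8}$$

### A.2 Proof sketch of the main results

**Step 1: The output layers track an equilibrium.** For fixed $A$ and $B$, the penalty confines $(V,a)$ to a region where the game is strongly convex-concave. The output layers move fastest and stay near its saddle point.

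**Step 2: The discriminator keeps a signal.** When $A$ and $B$ are aligned, the discriminator is almost a Kantorovich potential between $\gamma_k$ and $\mu_B$. Because of the transport cost, it stays nontrivial even after the generator has matched $\mu_B$.

**Step 3: Both first layers turn the right way.** Turning a first layer away from its target has the same effect as Gaussian averaging. Comparing each player with its average shows that $B$ turns toward $U$ and $A$ turns toward $B$.

**Step 4: The generator follows the discriminator.** Since $\eta_A\gg\eta_B$, the two layers stay aligned while $q(B,U)$ grows geometrically to almost one.

### A.3 Analysis of GDA: an optimal transport perspective

Let $\mathcal F$ be the convex set of $f\in C^2(\mathbb R^k)$ with $(\nabla f,\nabla^2f)\in\mathcal C$ everywhere. It is closed under rotations and under each $Q_{v,\kappa}$, because $\mathcal C$ is convex and is preserved by $(b,H)\mapsto(Z^Tb,Z^THZ)$ for every contraction $Z$. Define
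$$h_f(\zeta)=\max_w\Big[f(\zeta+w)-\tfrac12|w|^2\Big],\qquad S_\mu(f)=\mathbb E_\mu f-\mathbb Eh_f(\zeta).$$
For $f\in\mathcal F$ the maximization is $1/K$-strongly concave. Its maximizer $u_f(\zeta)$ satisfies $u_f=\nabla f(\zeta+u_f)=\nabla h_f$ and $\nabla u_f=(I-\nabla^2f(\zeta+u_f))^{-1}-I$. In particular $u_f$ is bounded by $K$ and is $K$-Lipschitz. We call $f\in\mathcal F$ *$\beta$-optimal for $\mu$* if $S_\mu(f)\ge\sup_{\mathcal F}S_\mu-\beta$.

Against $D=f\circ B^T$, the generator's loss at the displacement $w=G(z)-z$ is $\Xi(w,B^Tz)$, where
$$\Xi(w,y)=\tfrac12|w|^2-f(y+B^Tw),\qquad K^{-1}I\preceq\nabla_w^2\Xi\preceq2KI.$$
The best response among all maps is therefore $G_f(z)=z+Bu_f(B^Tz)$, and
$$\tfrac1{2K}\|G-G_f\|^2\le\mathcal L(G,f\circ B^T)-S_{\mu_B}(f)\le K\|G-G_f\|^2.\tag{9}$$

The next two lemmas are proved in Appendix B. The first is a stability estimate in the spirit of Makkuva et al. (2020) and Delalande & Mérigot (2023).

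**Lemma A.1 (Recovery of the transport map).** *If $f$ is $K^{-3}$-optimal for $\mu_B$, and $\mathrm{id}+u^\star$ is the Brenier map from $\gamma_k$ to $\mu_B$, then $\|u_f-u^\star\|\le CK^{-1/16}$.*

**Lemma A.2 (Signal in every direction).** *If in addition $q(B,U)\ge\sigma^2$, then every unit $v$ satisfies $\mathrm{Var}_v(u_f)\ge K^{-1}$ and $\|\langle v,u_f\rangle\|^2\ge K^{-3}$.*

We now prove the two inequalities that drive feature learning.

**Lemma A.3 (The discriminator turns toward the data).** *Suppose that $q(B,U)\ge\sigma^2$, that $f$ is $K^{-32}$-optimal for $\mu_B$, and that $\|G-G_f\|\le CK^{-16}$. With the decomposition (7) for $(X,Y)=(B,U)$,*
$$\big\langle e_i,\nabla_B\mathcal L(G,f\circ B^T)\,v_i\big\rangle\ge\frac{\sin\theta_i}{8K^3}-CK^{-15}.$$

**Proof.** Let $\psi(\theta)=\mathbb Ef(B(\theta)^Tx)$. The left side equals
$$-\psi'(\theta_i)-\mathbb E\big[\langle e_i,G\rangle\,\partial_{v_i}f(B^TG)\big].$$
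The expectation vanishes for $G=G_f$, because $\langle e_i,G_f\rangle=\langle e_i,z\rangle$ is centered and independent of $B^TG_f$. Its absolute value is thus at most $2K\|G-G_f\|\le CK^{-15}$.

Put $r=K^{-16}$, $\kappa=\cos(\theta_i+r)/\cos\theta_i$ and $Q=Q_{v_i,\kappa}$. This is allowed since $\cos\theta_i\ge\sigma\ge1/K$. The $v_i$-coordinate of $B^Tx$ is $\cos\theta_i\langle y_i,x\rangle+\sin\theta_i\langle n_i,x\rangle$. Here $\langle n_i,x\rangle$ is standard Gaussian and independent of $s$ and of the other coordinates. Multiplying this coordinate by $\kappa$ and adding independent noise of variance $1-\kappa^2$ gives the law of $B(\theta_i+r)^Tx$. Hence
$$\psi(\theta_i+r)=\mathbb E_{\mu_B}Qf.$$

Let $u'=u_{Qf}$ and $\zeta'=\Sigma\zeta+\sqrt{1-\kappa^2}\,\xi v_i$. Since $f(\zeta'+\Sigma u')\le h_f(\zeta')+\frac12|\Sigma u'|^2$,
$$h_{Qf}(\zeta)=\mathbb E_\xi f\big(\zeta'+\Sigma u'(\zeta)\big)-\tfrac12|u'(\zeta)|^2\le Qh_f(\zeta)-\tfrac{1-\kappa^2}2\langle v_i,u'(\zeta)\rangle^2.$$
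Take Gaussian means and use $S_{\mu_B}(Qf)\le S_{\mu_B}(f)+K^{-32}$. This gives
$$\psi(\theta_i)-\psi(\theta_i+r)\ge\tfrac{1-\kappa^2}2\|\langle v_i,u'\rangle\|^2-K^{-32}.\tag{10}$$

The derivative bounds on $f$ give $|\nabla Qf(y)-\nabla f(y)|\le CK\sqrt{1-\kappa^2}\,(1+|y|)$. Apply this at $y=\zeta+u_f(\zeta)$ and use strong concavity and (6):
$$\|u'-u_f\|\le CK^3\sqrt{1-\kappa^2}\le CK^{-9/2}.$$
Lemma A.2 now gives $\|\langle v_i,u'\rangle\|^2\ge K^{-3}/4$. Finally, $|\psi''|\le CK$. Taylor's formula, (6) and (10) yield
$$-\psi'(\theta_i)\ge\frac{\sin\theta_i}{8K^3}-\frac{K^{-32}}r-CKr.\qquad\blacksquare$$

**Lemma A.4 (The generator turns toward the discriminator).** *Let $f\in\mathcal F$, $g=V\phi$ and $G(z)=z+g(A^Tz)$. Suppose that $G$ minimizes $\mathcal L(\cdot,f\circ B^T)$, up to $C\delta$, among all maps $z+g'(A^Tz)$ with $g'\in L^2$. Take the decomposition (7) for $(X,Y)=(A,B)$ and suppose $\theta_i\le\pi/3$. Then*
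$$-\big\langle e_i,\nabla_A\mathcal L(G,f\circ B^T)\,v_i\big\rangle\ge\frac{\sin\theta_i}{2K}\mathrm{Var}_{v_i}(g)-CK^{-39}.$$

**Proof.** The left side is $\psi'(\theta_i)$, where $\psi(\theta)=\mathbb E\,\Xi(g(A(\theta)^Tz),B^Tz)$. In the bases $(v_j)$ and $(B^Ty_j)$, the coordinates of $A(\theta)^Tz$ and $B^Tz$ form $k$ independent standard Gaussian pairs. The $i$-th pair has correlation $\cos\theta$, so we can realize it as $(\xi_1,\ \xi_1\cos\theta+\xi_2\sin\theta)$. The argument of $g$ then does not depend on $\theta$, which shows that $|\psi''|\le CK$.

Put $r=K^{-40}$, $\kappa=\cos(\theta_i+r)/\cos\theta_i$ and $Q=Q_{v_i,\kappa}$. Comparing correlations gives
$$\psi(\theta_i+r)=\mathbb E\,\Xi\Big(g\big(\Sigma A^Tz+\sqrt{1-\kappa^2}\,\xi v_i\big),\,B^Tz\Big).$$
Condition on $z$ and apply Jensen's inequality with the strong convexity of $\Xi$:
$$\psi(\theta_i+r)\ge\mathbb E\,\Xi\big(Qg(A^Tz),B^Tz\big)+\frac{\|g\|^2-\|Qg\|^2}{2K}.$$
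By near-optimality, the first term is at least $\psi(\theta_i)-C\delta$. By (5) and (6), the second is at least $r\sin\theta_i\mathrm{Var}_{v_i}(g)/(2K)$. Taylor's formula gives the claim with error $C\delta/r+CKr$. $\blacksquare$

### A.4 Lemmas regarding finite width and finite samples

**Lemma A.5 (Approximation).** *Let $\delta'=\delta/K^2$. There are $R,J_0,\rho\in[1,K^C]$ such that the following hold for every $J\ge J_0$.*

1. *For each $f\in\mathcal F$ there is $a$ with $|a|\le\rho$, $\mathcal R(a)=0$, and $|f_a(y)-f(y)+f(0)|\le\delta'(1+|y|^2)$ for all $y$.*
2. *For each $g:\mathbb R^k\to\mathbb R^k$ with supremum and Lipschitz constant at most $K^2$, there is a matrix $W$ with $|W|\le\rho$ and $|W\phi(y)-g(y)|\le\delta'(1+|y|^2)$ for all $y$.*

Fix these values. The map $\phi$ and its first three derivatives are bounded by $C$, uniformly in $J$. By the chain rule, $\mathcal L$ and its gradient are $M_0$-Lipschitz in the parameters, with $M_0=C\rho^3d$. Set
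$$\lambda=\delta/\rho^2,\qquad\delta_1=\delta/(\rho M_0),$$
$$\mathcal A=\Big\{a:\ |a|\le\rho,\ \sup_y\mathrm{dist}\big((\nabla f_a(y),\nabla^2f_a(y)),\mathcal C\big)\le\delta_1\Big\}.$$
The set $\mathcal A$ is convex and compact. Since $\mathcal C$ contains the ball of radius $\frac12$ about zero,
$$a\in\mathcal A\quad\Longrightarrow\quad f_a/(1+2\delta_1)\in\mathcal F.\tag{11}$$
This rescaling changes $\mathcal L$ and its gradient by at most $2\delta$.

The first two derivatives of $f_a$ are periodic and $C\rho$-Lipschitz. Hence every feasible $a\notin\mathcal A$ has $\mathcal R(a)\ge p_0:=c\,\delta_1^2(\delta_1/(\rho R))^k$. Set $\Lambda=C_3\rho M_0/p_0$ with $C_3$ sufficiently large. Then
$$a\notin\mathcal A\quad\Longrightarrow\quad L(A,V;B,a)<L(A,V;B,0).\tag{12}$$
Finally let $M=C(M_0+\Lambda\rho)+1/\lambda$. It bounds $\rho$, $1/\delta$, and the Lipschitz constants of $L$ and $\nabla L$. It is polynomial in $d/\varepsilon$ and does not depend on the width.

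For fixed $A$ and $B$, write $w=(V,a)$ and $F(w)=(\nabla_VL,-\nabla_aL)$.

**Lemma A.6 (The game between the output layers).** *For all $A,B$ there is a feasible $w^*=(V^*,a^*)$ with $a^*\in\mathcal A$ that has the following properties.*

1. *$\langle F(w),w-w^*\rangle\ge\lambda|w-w^*|^2$ for every feasible $w$.*
2. *$w^*$ is an $(M/\lambda)$-Lipschitz function of $(A,B)$.*
3. *Put $f=f_{a^*}/(1+2\delta_1)$, $g=V^*\phi$, $\bar G(z)=z+g(A^Tz)$ and $L^*=L(A,V^*;B,a^*)$. Then $\bar G$ has the near-optimality required in Lemma A.4, and*
$$\sup_{f'\in\mathcal F}\mathcal L(\bar G,f'\circ B^T)-C\delta\ \le\ L^*\ \le\ \mathcal L(\bar G,f\circ B^T)-\Lambda\mathcal R(a^*)+C\delta.\tag{13}$$

**Proof.** For $a\in\mathcal A$ we have $\nabla^2f_a\preceq I$. Thus on $\{|V|\le\rho\}\times\mathcal A$, the function $L$ is $\lambda$-strongly convex in $V$ and $\lambda$-strongly concave in $a$. Let $w^*$ be its saddle point on this set.

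For $a\in\mathcal A$, claim 1 follows from strong monotonicity and first-order optimality. Comparing $a^*$ with $0$ gives $\Lambda\mathcal R(a^*)\le\rho M_0$. For $a\notin\mathcal A$, convexity of $\mathcal R$ therefore gives
$$\langle F(w),w-w^*\rangle\ge\Lambda\big(\mathcal R(a)-\mathcal R(a^*)\big)-C\rho M_0\ge(C_3-1-C)\rho M_0\ge8\lambda\rho^2.$$
Since $|w-w^*|^2\le8\rho^2$, claim 1 holds here too.

For two choices of $(A,B)$, claim 1 and first-order optimality of $w_2^*$ give
$$\lambda|w_2^*-w_1^*|^2\le\langle F_1(w_2^*)-F_2(w_2^*),\,w_2^*-w_1^*\rangle.$$
This proves claim 2.

The best displacement $g^\circ(\xi)$ given $A^Tz=\xi$ is the unique solution $w\in\mathbb R^d$ of
$$w=B\,\mathbb E\,\nabla f\big(B^TA\xi+B^T(I-P_A)z+B^Tw\big).$$
So $g^\circ$ takes values in the range of $B$ and is bounded by $K$. By strong convexity it is $K^2$-Lipschitz. Lemma A.5, applied to $B^Tg^\circ$, gives a feasible $V=BW$ whose loss exceeds that of $g^\circ$ by at most $CK\delta'^2$. Compare $V^*$ with this $V$. The weight decay and the rescaling (11) cost at most $C\delta$, so $\bar G$ is $C\delta$-optimal. Strong convexity also gives $\|g-g^\circ\|^2\le CK\delta$, so $\|g\|\le2K$.

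For the left inequality in (13), compare $a^*$ with the approximant of $f'$ from Lemma A.5. It has zero penalty, and its approximation error contributes at most $C\delta'(1+\|g\|^2)\le C\delta$. The right inequality follows from (2) and (11). $\blacksquare$

**Lemma A.7 (Uniform convergence).** *For $\tau\in(0,1)$, any width, and $n\ge(M/(\tau\varepsilon))^C$, with probability at least $1-\varepsilon/2$ we have $|\nabla\widehat L-\nabla L|\le\tau$ at all feasible parameters.*

### A.5 Proof of Theorems 2.1 and 2.3

By Lemma A.7, it suffices to prove Theorem 2.3. Choose
$$\tau=M^{-7},\quad\eta=M^{-8},\quad\eta_A=M^{-18},\quad\eta_B=M^{-20},\quad t_0=\lceil M^{10}\rceil,\quad T=\lceil M^{21}\rceil.$$
Write $m_t=m(A_t,B_t)$, $q_t=q(B_t,U)$ and $w_t^*=w^*(A_t,B_t)$.

**Part I: Initialization and tracking.** Write $B_0=Z(Z^TZ)^{-1/2}$ with $Z$ a standard Gaussian matrix. Then $q_0=\det(U^TZ)^2/\det(Z^TZ)$. The numerator is distributed as a product of $k$ chi-squared variables, so it exceeds $(\varepsilon/C)^{2k}$ with probability at least $1-\varepsilon/4$. By the inequalities of Hadamard and Markov, the denominator is at most $4d^k/\varepsilon$ with probability at least $1-\varepsilon/4$. Hence $q_0\ge2\sigma^2$ with probability at least $1-\varepsilon/2$. The rest of the proof is deterministic.

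Let $\Delta_t=|w_t-w_t^*|$. Lemma A.6(1) and nonexpansiveness of the projection give
$$|w_{t+1}-w_t^*|^2\le(1-2\eta\lambda)\Delta_t^2+C\eta\tau\rho+C\eta^2M^2.$$
The pair $(A,B)$ moves by at most $C\eta_AM$ per step. Lemma A.6(2) then gives $|w_{t+1}^*-w_t^*|\le C\eta_AM^2/\lambda$. The feasible set for $w$ has diameter at most $3\rho$, so
$$\Delta_{t+1}^2\le(1-2\eta\lambda)\Delta_t^2+C\eta M^{-6}.$$
Thus $\Delta_t^2\le8\rho^2e^{-2\eta\lambda t}+CM^{-5}$, and
$$\Delta_t\le M^{-2}\le\delta/M\qquad\text{for all }t\ge t_0.\tag{14}$$

Up to time $t_0$, the first layers move by at most $CM^{-7}$. Since $m_0=0$, the conditions
$$m_t\le K^{-36},\qquad q_t\ge\sigma^2\tag{15}$$
hold at $t=t_0$. We show by induction that they hold at all later times.

**Part II: The output layers are nearly optimal.** Assume (15) at some $t\ge t_0$. Take $f,g,\bar G$ from Lemma A.6 at $(A,B)=(A_t,B_t)$. By (11) and (14), the vectors used to update $A$ and $B$ are within $C\delta$ of the corresponding gradients of $\mathcal L(\bar G,f\circ B^T)$.

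Choose an orthogonal $O$ with $|AO^T-B|^2\le2m_t$, and put $g_0(\xi)=Bu_f(O\xi)$. The map $z+g_0(A^Tz)$ is within $K\sqrt{2m_t}$ of $G_f$ in $L^2$. Comparing $\bar G$ with this map and using (9) gives
$$\mathcal L(\bar G,f\circ B^T)-S_{\mu_B}(f)\le CK^{-33},\qquad\|\bar G-G_f\|+\|g-g_0\|\le CK^{-16}.\tag{16}$$
For every $f'\in\mathcal F$, inequalities (9), (13) and (16) give
$$S_{\mu_B}(f')\le\mathcal L(\bar G,f'\circ B^T)\le S_{\mu_B}(f)+K^{-32}.$$
So $f$ is $K^{-32}$-optimal for $\mu_B$, and Lemmas A.2 and A.3 apply. Moreover, $\mathrm{Var}_v(g_0)=\mathrm{Var}_{Ov}(u_f)\ge1/K$. By (16), $\mathrm{Var}_v(g)\ge1/(2K)$ for every unit $v$.

**Part III: The generator stays aligned.** Apply (8) and Lemma A.4 to the update of $A$. The simultaneous update of $B$ changes $m$ by at most $C\eta_BM\le C\eta_A\delta$. The quadratic remainder obeys the same bound. Since $2\cos\theta_i\ge1$,
$$m_{t+1}\le m_t-\eta_A\Big(\frac{m_t}{4K^2}-CK^{-39}\Big).$$
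If $m_t\ge K^{-36}/2$, the right side is at most $m_t$. Otherwise it is at most $K^{-36}$. The first condition in (15) is preserved.

**Part IV: The discriminator finds the subspace.** Suppose $q_t\le1-K^{-10}$. The angles between $B_t$ and $U$ then satisfy $\sum_i\sin^2\theta_i\ge K^{-10}$ and $\sin\theta_i\le\tan\theta_i\le K$. By (8) and Lemma A.3,
$$q_{t+1}\ge q_t+2q_t\eta_B\Big(\frac{K^{-13}}8-CK^{-14}\Big)-C\eta_B^2M^2\ge q_t\big(1+\eta_BK^{-14}\big).$$
If instead $q_t>1-K^{-10}$, then $q_{t+1}\ge q_t-C\eta_BM\ge1-2K^{-10}$. This completes the induction.

These two cases also show that the condition $q_t\ge1-2K^{-10}$ persists once it is reached. Since $(T-t_0)\eta_BK^{-14}\ge K$ and $q_{t_0}\ge1/K$, it holds for every $t\ge T$.

**Part V: The generator learns the distribution.** Let $t\ge T$. Then $|P_B-P_U|\le CK^{-5}$, which together with (15) proves conclusion 3.

Rotate the columns of $B$ to obtain $\widetilde B$ with $|\widetilde B-U|\le CK^{-5}$. Rotate $f$ to obtain $\tilde f\in\mathcal F$ with $\tilde f\circ\widetilde B^T=f\circ B^T$. Since $\mathbb Exx^T\preceq CI$, we have $\mathbb E|\widetilde B^Tx-s|\le CK^{-5}$. All members of $\mathcal F$ are $K$-Lipschitz, so $\tilde f$ is $CK^{-4}$-optimal for $\nu$. By Lemma A.1, $\|u_{\tilde f}-u^\star\|\le CK^{-1/16}$, where $\mathrm{id}+u^\star$ is the Brenier map from $\gamma_k$ to $\nu$.

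The map $z+Uu^\star(U^Tz)$ is the gradient of a convex function and sends $\gamma_d$ to $p$, so it equals $G^\star$. Also $G_f(z)=z+\widetilde Bu_{\tilde f}(\widetilde B^Tz)$, and replacing $\widetilde B$ by $U$ here costs at most $CK^{-4}$ in $L^2$. With (14) and (16), this gives
$$\|G_t-G^\star\|\le CK^{-1/16}\le\varepsilon,$$
which is conclusion 1.

**Part VI: The iterate is an approximate global saddle point.** By (14), replacing $w_t$ with $w_t^*$ changes the duality gap by at most $2\delta$. For any generator parameters $(A',V')$, inequalities (9), (11), (13) and (16) give
$$L(A',V';B,a^*)\ge S_{\mu_B}(f)-\Lambda\mathcal R(a^*)-C\delta\ge L^*-K^{-32}.$$

Now take any discriminator parameters $(B',a')$. By (12) we may assume $a'\in\mathcal A$. By (11), $L(A,V^*;B',a')\le\mathcal L(\bar G,D')+C\delta$, where $D'=f'\circ B'^T$ for some $f'\in\mathcal F$. The function
$$\bar f(y)=\mathbb E\,D'\big(By+(I-P_B)z\big)$$
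belongs to $\mathcal F$, because $B'^TB$ is a contraction.

The difference $D'-\bar f\circ B^T$ is $2K$-Lipschitz. It has mean zero at any random vector $BY+(I-P_B)z$ in which $Y$ is independent of $(I-P_B)z$. Both $G_f(z)$ and $\widetilde Bs+(I-P_B)z$ have this form. In $L^2$ they are within $CK^{-5}$ of $\bar G(z)$ and $x$, respectively. Hence (13) gives
$$\mathcal L(\bar G,D')\le\mathcal L(\bar G,\bar f\circ B^T)+CK^{-4}\le L^*+CK^{-4}.$$
The duality gap is at most $CK^{-4}\le\varepsilon$, which is conclusion 2. $\blacksquare$

### A.6 Proof of Theorem 2.2

Let $\omega=1/(22\varepsilon)\in[1,\sqrt d]$ and $r(s)=\cos(\omega s)-e^{-\omega^2/2}$. Define
$$\nu_\pm=\tfrac12\mathcal N(0,3)+\tfrac12(1\pm r/2)\gamma_1.$$
These are symmetric probability laws, since $r$ is even, $|r|\le2$ and $\mathbb E_{\gamma_1}r=0$. Their fourth moments are at most $27/2+3$, and $H_2=1\mp\omega^2e^{-\omega^2/2}/4>0.8$. So Assumption 1 holds.

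With $r_U(x)=r(\langle U,x\rangle)$, we have $p_{+,U}-p_{-,U}=\frac12r_U\gamma_d$. Testing against the 1-Lipschitz function $r_U/\omega$ gives
$$W_2\ge W_1\ge\frac{(1-e^{-\omega^2})^2}{4\omega}>\frac1{11\omega}=2\varepsilon.$$

A Gaussian computation gives
$$\langle r_U,r_{U'}\rangle_{L^2(\gamma_d)}=e^{-\omega^2}\big(\cosh(\omega^2\langle U,U'\rangle)-1\big)\ge0.$$
For uniform $U'$ on the sphere, $\mathbb Ee^{b\langle U,U'\rangle}\le e^{b^2/(2d)}$. The average of this kernel over $U'$ is therefore at most $e^{-\omega^2/2}$. By Schur's test, the Gram operator of the family $(r_U)$ has norm at most $e^{-\omega^2/2}$. Equivalently,
$$\mathbb E_U\langle\varphi,r_U\rangle^2\le e^{-\omega^2/2}\|\varphi\|^2\qquad\text{for all }\varphi\in L^2(\gamma_d).$$
Summing over the coordinates of $\Phi$ bounds the mean square of the left side of (4) by $e^{-\omega^2/2}/4$. By Markov's inequality, that left side is at most $5e^{-\omega^2/4}$ for 99% of the directions, which implies (4).

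For such a direction, report the midpoint of the two feature means in place of either one. The training run is then the same under both models, and its output cannot be within $\varepsilon$ of both. $\blacksquare$

## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma A.1

Write $\mu=\mu_B$, $S=S_\mu$, $u=u_f$ and $W=W_2(\gamma_k,\mu)=\|u^\star\|$. Note that $\|u^\star\|_4\le C$. The function
$$e(\zeta)=h_f(\zeta)-f(\zeta+u^\star)+\tfrac12|u^\star|^2$$
is nonnegative and has mean $W^2/2-S(f)$.

*The constraints lose little.* Let $b=K^{1/4}$, and let $c_b$ be the Huber cost, equal to $|w|^2/2$ for $|w|\le b$ and to $b|w|-b^2/2$ otherwise. Since $0\le|w|^2/2-c_b(w)\le|w|^4/b^2$, its optimal transport cost is at least $W^2/2-CK^{-1/2}$.

By Kantorovich duality (Villani, 2009, Theorem 5.10), that cost equals $\mathbb E_\mu f_0-\mathbb Eh(\zeta)$ for a pair satisfying $f_0(y)=\inf_\zeta[c_b(y-\zeta)+h(\zeta)]$. This formula shows that $f_0$ is $b$-Lipschitz, that $f_0-|y|^2/2$ is concave, and that $h_{f_0}\le h$. Hence $S(f_0)\ge W^2/2-CK^{-1/2}$.

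Convolve $f_0$ with a Gaussian of standard deviation $K^{-3/4}$. This changes $f_0$ uniformly, and hence changes $S$, by at most $CK^{-1/2}$. The Hessian now lies between $-KI$ and $I$, so multiplying by $1-1/K$ gives a member of $\mathcal F$. Since $S$ is concave and $S(0)=0$, we obtain $\sup_{\mathcal F}S\ge W^2/2-CK^{-1/2}$. Therefore $\mathbb Ee\le CK^{-1/2}$.

*The displacement is not too large.* Strong concavity gives $f(\zeta+w)-|w|^2/2\le h_f(\zeta)-|w-u|^2/(2K)$. For $0<r\le\frac12$ it follows that
$$h_{(1-r)f}\le(1-r)h_f-\min_w\Big[\frac{|w-u|^2}{4K}+\frac{r|w|^2}2\Big]=(1-r)h_f-\frac{r|u|^2}{2(1+2rK)}.$$
Take $r=K^{-2}$ and use $S((1-r)f)\le S(f)+K^{-3}$ and $S(f)\le W^2/2$. This yields
$$\|u\|^2\le(1+2/K)(W^2+2/K)\le\|u^\star\|^2+C/K.\tag{17}$$

*The maps are close.* The function $\varphi=|\zeta|^2/2+h_f$ equals $\sup_y[f(y)-|y|^2/2+\langle\zeta,y\rangle]$, so it is convex. Taking $y=Y:=\zeta+u^\star(\zeta)$ in the supremum gives
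$$\varphi(\zeta')\ge\varphi(\zeta)-e(\zeta)+\langle Y,\zeta'-\zeta\rangle\qquad\text{for all }\zeta'.$$
For a unit $v$ and $r\in(0,1]$, convexity then implies $\langle Y,v\rangle\le\partial_v\varphi(\zeta+rv)+e(\zeta)/r$. Since $\partial_v\varphi$ is nondecreasing along $v$,
$$\mathbb E\langle u^\star-u,v\rangle_+\le\mathbb E\big[\partial_v\varphi(\zeta+rv)-\partial_v\varphi(\zeta)\big]+\frac{\mathbb Ee}r\le\|\nabla\varphi\|\sqrt{e^{r^2}-1}+\frac{\mathbb Ee}r.$$
The last step is Cauchy–Schwarz with the likelihood ratio of a shifted Gaussian. By (17), $\|\nabla\varphi\|\le C$. Taking $r=K^{-1/4}$ and summing over the signed coordinate vectors gives $\|u-u^\star\|_1\le CK^{-1/4}$. Interpolation between $L^1$ and $L^2$ gives $\|u-u^\star\|_{4/3}\le CK^{-1/8}$. Finally, by (17) and Hölder's inequality,
$$\|u-u^\star\|^2=\|u\|^2-\|u^\star\|^2-2\,\mathbb E\langle u^\star,u-u^\star\rangle\le CK^{-1/8}.\qquad\blacksquare$$

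### B.2 Proof of Lemma A.2

Let $\mu'$ be any law whose $v$-coordinate is standard Gaussian and independent of the other coordinates. We first show that
$$W_2(\mu_B,\mu')\ge c\sigma^\ell.\tag{18}$$
Put $Z=U^TB$, whose singular values are at least $\sigma$. The characteristic function of $\mu_B$ is $e^{-|\omega|^2/2}\chi(Z\omega)$. That of $\mu'$, multiplied by $e^{|\omega|^2/2}$, is invariant under translations along $v$.

Let $\hat v=Zv/|Zv|$ and $\xi_\perp=\xi-\langle\xi,\hat v\rangle\hat v$. For $|\xi|\le\sigma$, the vectors $Z^{-1}\xi$ and $Z^{-1}\xi_\perp$ lie in the unit ball and differ by a multiple of $v$. Hence
$$|\chi(\xi)-\chi(\xi_\perp)|\le2\sqrt e\,W_2(\mu_B,\mu').$$
Let $P$ be the Taylor polynomial of $\chi$ of degree $\ell$. The derivative of $P(\xi)-P(\xi_\perp)$ along $\hat v$ is $\partial_{\hat v}P$, whose coefficient vector has norm at least $c$ by Assumption 1. By equivalence of norms on polynomials of degree at most $\ell$,
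$$\sup_{|\xi|\le r}|P(\xi)-P(\xi_\perp)|\ge cr^\ell\qquad(r\le1).$$
The Taylor remainder is at most $Cr^{\ell+1}$. Taking $r$ to be a small constant multiple of $\sigma$ proves (18).

Now write $h=h_f$, $u=\nabla h$ and $X=\|\nabla(h-\mathbb E_vh)\|^2$. The law of $\zeta+\nabla\mathbb E_vh(\zeta)$ is an admissible $\mu'$. By (18) and Lemma A.1, $\sqrt X\ge c\sigma^\ell-CK^{-1/16}$. For large $C_2$ this gives $X\ge c\sigma^{2\ell}\ge cK^{-1/8}$.

Take $v$ as the first coordinate, and let $h_\alpha$ be the orthonormal Hermite coefficients of $h$. With $|\alpha|$ the total degree,
$$X=\sum_{\alpha_1\ge1}|\alpha|h_\alpha^2,\qquad\|\langle v,u\rangle\|^2=\sum_\alpha\alpha_1h_\alpha^2,$$
$$\mathrm{Var}_v(u)=\sum_{\alpha_1\ge2}|\alpha|h_\alpha^2+\sum_{\alpha_1=1}(|\alpha|-1)h_\alpha^2.$$
It follows that $X\le2\mathrm{Var}_v(u)+(\mathbb E\langle v,u\rangle)^2$. Since $\mathbb Eu^\star=0$, Lemma A.1 bounds the last term by $CK^{-1/8}=CC_2^{-1/8}\sigma^{2\ell}\le X/2$. Hence $\mathrm{Var}_v(u)\ge X/4\ge K^{-1}$.

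Finally, $\sum_\alpha|\alpha|^2h_\alpha^2=\|u\|^2+\|\nabla u\|^2\le(k+1)K^2$. By Cauchy–Schwarz, $X^2\le(k+1)K^2\|\langle v,u\rangle\|^2$. Therefore $\|\langle v,u\rangle\|^2\ge cK^{-9/4}\ge K^{-3}$. $\blacksquare$

### B.3 Proof of Lemma A.5

Assume $f(0)=0$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to one on $|y|\le\frac12$ and supported in the open unit ball. Define
$$f_1(y)=\vartheta(y/R)\,\sqrt R\,\tanh\big(f(y)/\sqrt R\big).$$
At each point, $(\nabla f_1,\nabla^2f_1)$ is a multiple of $(\nabla f,\nabla^2f)$ by a number in $[0,1]$, up to an error of at most $\beta:=CK^2/\sqrt R$. As in (11), $f_1/(1+2\beta)\in\mathcal F$.

Let $f_2$ be the periodic extension of this function from $[-R,R]^k$. Use $|t-\tanh t|\le t^2$ on $|y|\le R/2$, and $|f_2|+|f|\le\sqrt R+K|y|$ elsewhere. This gives
$$|f_2(y)-f(y)|\le CK^3R^{-1/2}(1+|y|^2).$$

Let $f_3$ be the product Fejér mean of $f_2$ of order $J_0$. It is an average of translates of $f_2$, so $f_3\in\mathcal F$. The Fejér kernel has first absolute moment at most $CRJ_0^{-1/2}$, so $|f_3-f_2|\le CKRJ_0^{-1/2}$. Choose $R=CK^6/\delta'^2$ and $J_0=\lceil(CK^2R/\delta')^2\rceil$. The function $f_3$ has $O(J_0^k)$ Fourier coefficients, each of size $O(\sqrt R)$. Thus $f_3=f_a$ with $|a|\le\rho:=CRJ_0^{2k+3}$, which proves claim 1.

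For claim 2, periodize $\vartheta(y/R)g(y)$ and take the same Fejér mean. The error is at most $CK^2|y|^2/R^2+CK^2RJ_0^{-1/2}$, and the same coefficient bound holds. $\blacksquare$

### B.4 Proof of Lemma A.7

The weight decay terms cancel in $\nabla\widehat L-\nabla L$, so we omit them. For a sample $(x,z,y)$, put $\Theta=1+|x|+|z|$. By the chain rule, its gradient is bounded by $CM\Theta$ and is $CM\Theta^2$-Lipschitz in the parameters. With probability at least $1-\varepsilon/4$, the empirical and population means of $\Theta^2$ are both at most $Cd/\varepsilon$.

Setting the features with $|j|_\infty>J_1$ to zero changes $\phi$ and its first three derivatives by at most $CJ_1^{-1/2}$. It therefore changes each sample gradient by at most $CM\Theta J_1^{-1/2}$. Setting the gradient to zero when $\Theta>b$ changes it by at most $CM\Theta^2/b$. Choose $J_1$ and $b$ polynomial in $Md/(\tau\varepsilon)$, so that these two changes affect the empirical and population means by at most $\tau/4$ each.

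The modified gradient involves only $O(dJ_1^k)$ parameters and coordinates, whatever the original width. It is bounded by $CMb$ and is $CMb^2$-Lipschitz. Apply Hoeffding's inequality to each coordinate on a net of mesh $c\tau/(Mb^2)$. The logarithm of the size of this net is polynomial in $M/(\tau\varepsilon)$, since $d\le M$. For $n\ge(M/(\tau\varepsilon))^C$, a union bound makes the deviation uniformly at most $\tau/2$ with probability at least $1-\varepsilon/4$. $\blacksquare$
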